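\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Oo}{\mathcal O}
\newcommand{\ba}{\mathbf a}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\av}[1]{\Big[#1\Big]_I}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{Small noise asymptotics of the optimal tracking cost for a quasilinear SPDE with dynamical boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bounded control acts in the dynamical boundary condition of a quasilinear, uniformly parabolic equation with regular coefficients. The system starts at zero, and the control, which can push in both directions, has to keep the trace at zero against a spatially regular interior noise of size $\eps$. If this noise does not vanish identically at the boundary and there is no separate boundary noise, we prove that the least mean square error is $\exp(-(c+o(1))/\eps)$. We compute $c$ in every dimension. It depends on the nonlinear flux law over the whole range of fluxes that the control can balance, and it is attained by a local relay feedback. The main tool is an approximate formula for the boundary flux as a nonlinear function of the half time derivative of the noise.

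\noindent\textbf{Keywords:} stochastic control, dynamical boundary conditions, small noise, log-correlated field

\noindent\textit{MSC 2020}: 93E20, 60H15, 35K59, 60F10
\end{abstract}

\section{Introduction}

On a smooth bounded domain $\Oo\subset\RR^n$, $n\ge1$, with boundary $\Gamma$ and exterior unit normal $\nu$, consider the controlled system
\begin{equation}\label{state}
\left\{\begin{array}{ll}
dY=\dv\ba(x,\nabla Y)\,dt+\eps\,b\,dw, & \text{in }(0,T)\times\Oo,\\[3pt]
d\bar Y=\big[-\ba(\xi,\nabla Y)\cdot\nu-\gamma(\xi,\bar Y,u)\big]dt+\eps\,\tilde b\,d\tilde w, & \text{on }(0,T)\times\Gamma,\\[3pt]
Y(0)=0,\quad \bar Y(0)=0.
\end{array}\right.
\end{equation}
Here $\bar Y$ is the trace of $Y$, $w$ and $\tilde w$ are independent cylindrical Wiener processes on $L^2(\Oo)$ and $L^2(\Gamma)$, and the control $u$ takes its values in a compact convex set. We ask how accurately the control can hold the trace at its initial value. In other words, we want the size, for small $\eps$, of
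\begin{equation}\label{cost}
\mathcal V_\eps:=\inf_u J_\eps(u),\qquad J_\eps(u):=\EE\int_0^T\!\!\int_\Gamma|\bar Y(t,\xi)|^2\,d\xi\,dt .
\end{equation}

Quasilinear problems with dynamical boundary conditions were studied by Escher \cite{Esc}, and stochastic versions by Chueshov and Schmalfu\ss\ \cite{CS} and by Bonaccorsi and Ziglio \cite{BZi}, among others. A one-dimensional control problem was treated in \cite{BCM}. The system \eqref{state} is that of Bonaccorsi and Z\u alinescu \cite{BZ}, who derived necessary and sufficient optimality conditions for a class of costs containing \eqref{cost}. Necessary conditions for general monotone equations were obtained later by Ciotir, Forcadel, Visconti and Zidani \cite{CFVZ}. Such conditions describe optimal controls, and leave the size of the optimal cost undetermined.

Two orders of magnitude are familiar in problems of this kind. When the noise acts directly on the tracked variable, as in the follower problems of \cite{BSW,CRT}, one expects a power of $\eps$. When an error requires a large deviation of the noise, one expects $e^{-c/\eps^2}$. See \cite{FT} for controlled diffusions, \cite{Liu} for large deviations of monotone SPDEs and \cite{WD} for dynamical boundary conditions. If $\tilde b=0$, the control has only to balance the flux coming from the interior, and one might expect the second alternative.

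We prove that a different scale appears. Assume that the coefficients and the noise are regular, that $\ba(x,0)=0$, and that at each $\xi\in\Gamma$ the control, acting linearly, can balance exactly the fluxes in an interval $[m_-(\xi),m_+(\xi)]$ with $m_-<0<m_+$. These are hypotheses (A)--(C) below. Let $q(\xi)$ be the standard deviation of $bw(1)$ at $\xi$, and let $a_\xi(g):=-\ba(\xi,-g\nu)\cdot\nu$. If $\tilde b=0$ and $q\not\equiv0$ on $\Gamma$, then
\begin{equation}\label{main}
\lim_{\eps\to0}\eps\log\mathcal V_\eps
=-2\sqrt\pi\,\min_{\xi\in\Gamma,\ \pm}\ \frac1{q(\xi)}\left|\int_0^{a_\xi^{-1}(m_\pm(\xi))}\sqrt{a_\xi'(g)}\,dg\right| .
\end{equation}
To our knowledge, even the order $e^{-c/\eps}$ is new, already for the heat equation on an interval.

Here is the heuristic, for the heat equation with $q=1$ and $m_\pm=\pm1$. If the trace is held at zero, the flux behaves like a half derivative of $\eps bw$. Its average over a time interval of length $h$ is Gaussian, with variance close to $\pi^{-1}\eps^2\log(1/h)$. When this average exceeds $1$, the trace is displaced by an amount of order $h$. Maximizing
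\[
h^2\exp\Big(-\frac{\pi}{2\eps^2\log(1/h)}\Big)
\]
over $h$ gives $e^{-2\sqrt\pi/\eps}$. On the relevant events the gradient is of order one in a thin boundary layer. This is the main difficulty in the quasilinear case: the equation cannot be replaced by its linearization at zero, although the solution is small.

Several ideas used below come from elsewhere. The half derivative formula for the linear heat flux is classical \cite{OS}. The loss of boundary regularity caused by a noise that does not vanish on $\Gamma$ is known from Flandoli \cite{Fla} and Krylov \cite{Kry}. The competition between scale and probability is the one behind the thick points of log-correlated fields \cite{HMP}. The closest analogue of our nonlinear mechanism is in the work of Dunlap and Gu \cite{DG} on the two-dimensional stochastic heat equation, where a weak noise builds up a nonlinear effect over many scales. They obtain limit laws for a nonlinear noise coefficient. Our nonlinearity is in the principal part, and we need an estimate that remains valid on exponentially rare events. We get it by iterating barriers, as in boundary regularity theory \cite{Wan}. We also use the Calder\'on--Zygmund decomposition and the BMO bound for fractional integrals \cite{Ste}.

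Section 2 lists the hypotheses. In Section 3 we prove a deterministic formula for the boundary flux and apply it to a regularization of the noise. Section 4 contains the proof of \eqref{main}. In Section 5 we show that each of the conditions $\tilde b=0$ and $q\not\equiv0$ is necessary for the order $e^{-c/\eps}$.

\section{Preliminaries}

Following \cite{BZ}, we work in the triple $V\subset H\subset V^*$, where $H:=L^2(\Oo)\times L^2(\Gamma)$ and $V$ consists of the pairs $(z,\bar z)$ formed by a function $z\in H^1(\Oo)$ and its trace. We denote such a pair by $z$ and put $\|z\|_V^2:=\int_\Oo|\nabla z|^2+\int_\Gamma\bar z^2$. For $n=1$, $d\xi$ is the counting measure.

Let $d(x)$ be the distance from $x$ to $\Gamma$ and $\Oo_\ell:=\{x\in\Oo: d(x)<\ell\}$. Near $\Gamma$, both $d$ and the projection $p$ onto $\Gamma$ are smooth, and $\nabla d=-\nu$ on $\Gamma$. Integration along normals gives, for small $\ell$,
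\begin{equation}\label{collar}
\int_{\Oo_\ell}|z|\le C\ell\Big(\int_\Gamma|\bar z|+\int_{\Oo_\ell}|\nabla z|\Big),\qquad z\in W^{1,1}(\Oo).
\end{equation}

The following hypotheses, in which $\delta,c_0>0$, hold throughout. They require more regularity than those of \cite{BZ}.

\begin{description}
\item[(A)] $\ba\in C^2(\bar\Oo\times\RR^n;\RR^n)$ and $\ba(x,0)=0$. The matrix $D_\zeta\ba(x,\zeta)$ is Lipschitz in $(x,\zeta)$, with $|D_\zeta\ba|\le c_0$ and $D_\zeta\ba\,v\cdot v\ge\delta|v|^2$ for $v\in\RR^n$.
\item[(B)] $b$ is Hilbert--Schmidt from $L^2(\Oo)$ into $E:=H^{n_0}(\Oo)$ for some $n_0>2+n/2$, and $\tilde b$ is Hilbert--Schmidt on $L^2(\Gamma)$.
\item[(C)] $U\subset\RR^m$ is compact and convex, and $\gamma(\xi,\bar y,u)=\tilde\gamma(\xi,\bar y)+\beta(\xi)\cdot u$. The functions $\tilde\gamma$ and $\beta$ are continuous, $\tilde\gamma$ is $C^1$ in $\bar y$ with $\delta\le D_{\bar y}\tilde\gamma\le c_0$, and
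\[
m_-(\xi):=\min_{u\in U}\gamma(\xi,0,u)<0<m_+(\xi):=\max_{u\in U}\gamma(\xi,0,u),\qquad\xi\in\Gamma .
\]
\end{description}

Note that (A) implies $|D_x\ba(x,\zeta)|\le C|\zeta|$. We write $\|\cdot\|$ for the norm of $E$, normalized so that it dominates the norm of $C^2(\bar\Oo)$. The process $N:=bw$ is a Wiener process in $E$, which we extend by zero to negative times. The function
\[
q(\xi):=\big(\EE|N(1,\xi)|^2\big)^{1/2},\qquad\xi\in\Gamma,
\]
is continuous.

A \emph{control} is a progressively measurable process with values in $L^2(\Gamma;U)$. For each control, \eqref{state} has a unique variational solution $Y\in L^2(\Omega\times[0,T];V)$; see \cite[Theorem 2.1]{BZ} and \cite[Theorem 4.2.4]{PR}. It is adapted and continuous in $H$, and for $z\in V$,
\begin{equation}\label{weak}
\begin{split}
d\langle Y,z\rangle_H={}&-\Big(\int_\Oo\ba(x,\nabla Y)\cdot\nabla z+\int_\Gamma\gamma(\xi,\bar Y,u)\bar z\Big)dt\\
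&+\eps\langle dN,z\rangle_{L^2(\Oo)}+\eps\langle\tilde b\,d\tilde w,\bar z\rangle_{L^2(\Gamma)} .
\end{split}
\end{equation}
We shall not need the infimum in \eqref{cost} to be attained.

For $\xi\in\Gamma$ and $g\in\RR$ set
\[
a_\xi(g):=-\ba(\xi,-g\nu)\cdot\nu,\qquad
\Lambda_\xi(g):=\int_0^g\sqrt{a_\xi'(v)}\,dv,\qquad
\Phi_\xi:=a_\xi\circ\Lambda_\xi^{-1}.
\]
Since $a_\xi'(g)=D_\zeta\ba(\xi,-g\nu)\nu\cdot\nu\in[\delta,c_0]$ and $|D_\xi a'_\xi(g)|\le C(1+|g|)$, we have
\begin{equation}\label{Phi}
|\Lambda_\xi''|\le C,\qquad\sqrt\delta\le\Phi_\xi'\le\sqrt{c_0},\qquad|D_\xi\Phi_\xi(v)|\le C(1+v^2).
\end{equation}
Define continuous positive functions $\Theta_\pm$ on $\Gamma$ by $\Phi_\xi(\pm\Theta_\pm(\xi))=m_\pm(\xi)$. If $q\not\equiv0$, the minimum in \eqref{main} is
\[
\Theta:=\min_{\xi\in\Gamma,\ \pm}\frac{\Theta_\pm(\xi)}{q(\xi)}\in(0,\infty).
\]

Finally, choose Borel maps $u_\pm:\Gamma\to U$ with $\gamma(\xi,0,u_\pm(\xi))=m_\pm(\xi)$. The \emph{relay of width} $\tau>0$ is the feedback which equals $u_+(\xi)$ if $\bar Y(t,\xi)\ge\tau$, equals $u_-(\xi)$ if $\bar Y(t,\xi)\le-\tau$, and is affine in between. It replaces $\gamma$ by a coefficient $\gamma_\tau(\xi,\bar y)$ which is Lipschitz in $\bar y$, with slope at least $\delta$. Hence the closed loop equation is well posed by the same theorem of \cite{PR}, and it defines a control. Moreover, $|\gamma_\tau|\le C(1+|\bar y|)$ and
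\begin{equation}\label{relay}
\gamma_\tau(\xi,\bar y)\ge m_+(\xi)+\delta\bar y\ \text{ if }\bar y\ge\tau,\qquad
\gamma_\tau(\xi,\bar y)\le m_-(\xi)+\delta\bar y\ \text{ if }\bar y\le-\tau .
\end{equation}

Positive constants $c,C$ may change from line to line. They never depend on $\eps$, $\tau$, the control or the sample path. Until Section 5 we assume $\tilde b=0$.

\section{The boundary flux}

\subsection{The Dirichlet problem}

This subsection is deterministic. Let $M:(-\infty,T]\to E$ vanish for $t\le0$ and have a H\"older continuous derivative $\dot M$. Consider
\begin{equation}\label{dir}
\mathcal LZ:=\partial_tZ-\dv\ba(x,\nabla Z)-\dot M=0,\qquad Z|_\Gamma=0,\qquad Z=0\text{ for }t\le0 .
\end{equation}
The equation is uniformly parabolic, $\ba$ is $C^2$, $\ba$ and $D_x\ba$ grow linearly, the source is H\"older continuous, and the first order compatibility condition holds at $t=0$. Under these conditions there is a solution of class $C^{1,2}$ up to the boundary \cite[Chapter V, Theorem 6.1]{LSU}. We want to compare
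\[
F(t,\xi):=-\ba(\xi,\nabla Z)\cdot\nu=a_\xi(-\partial_\nu Z)
\qquad\text{and}\qquad
X(t):=\int_{-\infty}^t\frac{\dot M(s)}{\sqrt{\pi(t-s)}}\,ds .
\]
The size of $M$ at time $t$ and parabolic scale $r$ is measured by the seminorm
\[
\eta(t,r):=\sup_{0\le\alpha<\alpha'}\frac{\|M(t-r^2\alpha)-M(t-r^2\alpha')\|}{r\,(\alpha'-\alpha)^{3/8}(1+\alpha')^{1/4}} .
\]
As $\|M(s)-M(s')\|\le T^{3/8}|s-s'|^{5/8}\sup\|\dot M\|$, we have
\begin{equation}\label{etaLip}
\eta(t,r)\le Cr^{1/4}\sup\|\dot M\| .
\end{equation}

\begin{theorem}\label{flux}
There are $C,\theta_0>0$, independent of $M$, with the following property. Let $0<\theta\le\theta_0$ and $t_0\le T$. If $\sup\|M\|\le\theta^3$ and $\eta(t_0,\theta^j)\le\theta^2$ for all $j\ge1$, then for every $\xi_0\in\Gamma$,
\[
\big|F(t_0,\xi_0)-\Phi_{\xi_0}(X(t_0,\xi_0))\big|\le C\Big(\theta+\sum_{j\ge1}\eta(t_0,\theta^j)\Big).
\]
\end{theorem}

\noindent\textit{Remark.} Neither $F$ nor $X$ is assumed small. All scales contribute to $X$, while only the sparse scales $\theta^j$ appear in the error, with a constant independent of $\theta$.

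\medskip
We use the following comparison principle. Suppose that $\Psi$ is continuous on a closed cylinder, that $\Psi\ge Z$ on its parabolic boundary, and that elsewhere $\Psi$ is $C^{1,2}$ with $\mathcal L\Psi>0$. Then $\Psi\ge Z$. Indeed, at a positive maximum of $Z-\Psi$ the gradients would agree, giving $0=\mathcal LZ\ge\mathcal L\Psi$. Lower bounds follow from upper bounds through the substitution
\begin{equation}\label{sym}
(Z,M,\ba(x,\zeta))\longmapsto(-Z,-M,-\ba(x,-\zeta)),
\end{equation}
which preserves (A) and turns $\Lambda_\xi(g)$ into $-\Lambda_\xi(-g)$. For instance, the barrier $M+(1+Ct)\mu$, with $\mu>\sup\|M\|$, gives
\begin{equation}\label{Zsup}
|Z|\le C\sup\|M\| .
\end{equation}

Fix $(t_0,\xi_0)$, write $\eta(r):=\eta(t_0,r)$ and $\Lambda:=\Lambda_{\xi_0}$, and set
\[
Q_r:=[t_0-r^2,t_0]\times\{x\in\bar\Oo:|x-\xi_0|\le r\},\qquad
\Delta_r:=\int_{t_0-2r^2}^{t_0-2\theta^2r^2}\frac{\dot M(s)}{\sqrt{\pi(t_0-s)}}\,ds .
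\]
We call $(g,\lambda)\in\RR\times(0,\infty)$ a \emph{bound at scale} $r$ if
\[
Z\le g\,d+\lambda r\ \text{ on }Q_r\qquad\text{and}\qquad\eta(r)+r|g|\le\lambda .
\]

\begin{lemma}\label{step}
There are $C_1\ge1$ and $\theta_0>0$ such that, if $(g,\lambda)$ is a bound at scale $r$ and $r,\lambda\le\theta\le\theta_0$, then there is a bound $(g',\lambda')$ at scale $r':=\theta r$ with
\[
\lambda'=\tfrac12\lambda+C_1\eta(r'),\qquad|\Lambda(g')-\Lambda(g)-\Delta_r(\xi_0)|\le C_1\lambda .
\]
\end{lemma}

\begin{proof}
\emph{1. The linear profile.} Let $k:=a'_{\xi_0}(g)$. For $t_0-2r^2\le t\le t_0$ and $\rho\ge0$ put
\[
\omega_r(t,\rho,x):=\int_{t_0-2r^2}^t\erf\Big(\frac{\rho}{\sqrt{4k(t-s)}}\Big)\dot M(s,x)\,ds .
\]
Then $\partial_t\omega_r=k\,\partial_\rho^2\omega_r+\dot M$ for $\rho>0$, and $\omega_r=0$ for $\rho=0$. For $i\le2$ we can write $\partial_\rho^i\erf(\rho/\sqrt{4kt})=\rho^{-i}K_i(t/\rho^2)$, where
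\[
|K_i(v)|\le C(1+v)^{-1/2},\qquad|K_i'(v)|\le C(1+v)^{-3/2}.
\]
On $[t_0-2r^2,t_0]$ we have $\|M(s)-M(t)\|\le C\eta(r)r^{1/4}|t-s|^{3/8}$. Integrating by parts, with $M(s)-M(t)$ as a primitive of $\dot M$, we obtain
\begin{equation}\label{profile}
|\partial_\rho^iD_x^j\omega_r|\le C\eta(r)\,r^{1/4}\rho^{3/4-i},\qquad0\le i,j\le2 .
\end{equation}
The same integration by parts gives
\begin{equation}\label{Delta}
\|\Delta_r\|\le C\theta^{-1/4}\lambda .
\end{equation}

\emph{2. The barrier.} On $Q_r$ let $\sigma:=d(x)/r\in[0,1]$ and
\[
\Psi:=g\,d+\omega_r(t,d(x),x)+\lambda r\Big[A_1\frac{|x-\xi_0|^2+t_0-t}{r^2}+A_2\Big(\sigma-\frac{\sigma^2}2\Big)+A_3\theta\sqrt\sigma\Big].
\]
By \eqref{profile}, $|\omega_r|\le C\lambda r$. We can therefore fix a constant $A_1$ such that $\Psi\ge Z$ on the parabolic boundary of $Q_r$, for all $A_2,A_3\ge0$. In the rest of this step, $C$ does not depend on $A_2,A_3$.

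Put $B:=A_2+\frac14A_3\theta\sigma^{-3/2}$. From \eqref{profile}, $r|g|\le\lambda$ and $r\le\theta$ we get, for $\sigma>0$,
\begin{gather*}
|\nabla\Psi-g\nabla d|\le\lambda\big(C\sigma^{-1/4}+A_2+A_3\theta\sigma^{-1/2}\big),\\
|\nabla\Psi|+\Big|D^2\Psi-\Big(\partial_\rho^2\omega_r-\frac{\lambda B}{r}\Big)\nabla d\otimes\nabla d\Big|
\le\frac{C\lambda}r\big(1+\theta\sigma^{-1/4}+\theta B\big).
\end{gather*}
The number $\tilde k:=D_\zeta\ba(x,\nabla\Psi)\nabla d\cdot\nabla d$ lies in $[\delta,c_0]$. By (A),
\[
|\tilde k-k|\le C\min\{1,\ r+r|g|+|\nabla\Psi-g\nabla d|\}\le C\theta\sigma^{-1/4}\big(1+A_2+\sqrt{A_3}\big).
\]
Here we used $\lambda\le\theta$ and the inequality $\min\{1,v\}\le\sqrt v$ for $v=A_3\theta^2\sigma^{-1/2}$. Since $|\partial^2_\rho\omega_r|\le C\lambda r^{-1}\sigma^{-5/4}$ and $|D_x\ba(x,\nabla\Psi)|\le C|\nabla\Psi|$, it follows that
\begin{align*}
\frac r\lambda\,\mathcal L\Psi
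&\ge\tilde kB-C\sigma^{-5/4}|\tilde k-k|-C\big(1+\theta\sigma^{-1/4}+\theta B\big)\\
&\ge(\delta-C\theta)\big(A_2+\tfrac14A_3\theta\sigma^{-3/2}\big)-C-C\theta\sigma^{-3/2}\big(1+A_2+\sqrt{A_3}\big).
\end{align*}
Take $\theta_0$ with $C\theta_0\le\delta/2$, then $A_2$ large, and then $A_3$ large. The last expression becomes positive, with $A_2,A_3$ independent of $\theta$. Hence $Z\le\Psi$ on $Q_r$.

\emph{3. The smaller cylinder.} On $Q_{r'}$ we have $\sigma\le\theta$, so the last term of $\Psi$ is at most $A_2\lambda d+C\sqrt\theta\,\lambda r'$. Define $\omega_{r'}$ with the same $k$. On $Q_{r'}$,
\[
\omega_r(t,d,x)=\omega_{r'}(t,d,x)+\frac{d}{\sqrt k}\,\Delta_r(x)+\int_{t_0-2r^2}^{t_0-2r'^2}K(s)\dot M(s,x)\,ds,
\]
where
\[
K(s):=\erf\Big(\frac d{\sqrt{4k(t-s)}}\Big)-\frac d{\sqrt{\pi k(t_0-s)}} .
\]
Write $s=t_0-r'^2\alpha$ with $\alpha\ge2$. As $d\le r'$ and $t_0-t\le r'^2$, we have
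\[
|K|\le C\alpha^{-3/2},\qquad|\partial_\alpha K|\le C\alpha^{-5/2},\qquad\|M(s)-M(t_0)\|\le C\eta(r')r'\alpha^{5/8}.
\]
An integration by parts bounds the integral by $C\eta(r')r'$. The same bound holds for $\omega_{r'}$, by \eqref{profile}. By \eqref{Delta}, replacing $\Delta_r(x)$ by $\Delta_r(\xi_0)$ costs at most $Cr'^2\theta^{-1/4}\lambda\le C\sqrt\theta\,\lambda r'$. Thus, on $Q_{r'}$,
\[
Z\le g'd+C\big(\sqrt\theta\,\lambda+\eta(r')\big)r',\qquad g':=g+k^{-1/2}\Delta_r(\xi_0)+A_2\lambda .
\]
Also $r'|g'|\le C\theta\lambda$. So $(g',\lambda')$ is a bound at scale $r'$, if $\theta_0$ is small and $C_1$ is large. Finally, $\Lambda'(g)=\sqrt k$, and \eqref{Phi} and \eqref{Delta} give
\[
|\Lambda(g')-\Lambda(g)-\Delta_r(\xi_0)|\le C\lambda+C|g'-g|^2\le C\lambda+C\theta^{-1/2}\lambda^2\le C\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{flux}]
Decrease $\theta_0$ so that $C_1\theta_0\le1/2$ and \eqref{Zsup} gives $|Z|\le\theta^2$. Then $(g_1,\lambda_1):=(0,\theta)$ is a bound at scale $\theta$. Lemma \ref{step} yields bounds $(g_j,\lambda_j)$ at all scales $\theta^j$, because
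\[
\lambda_{j+1}=\tfrac12\lambda_j+C_1\eta(\theta^{j+1})\le\theta
\]
by induction. With $\Sigma:=\theta+\sum_j\eta(\theta^j)$, which is finite by \eqref{etaLip}, we get $\sum_j\lambda_j\le C\Sigma$ and
\[
\Lambda(g_j)\le\sum_{1\le i<j}\Delta_{\theta^i}(\xi_0)+C\Sigma .
\]
The series $\sum_{i\ge1}\Delta_{\theta^i}$ differs from $X(t_0)$ by the integral over $s<t_0-2\theta^2$. By parts, this integral has norm at most $C\theta^{-1}\sup\|M\|\le C\theta^2$. Moreover,
\[
\theta^{-j}Z(t_0,\xi_0-\theta^j\nu)\le g_j+\lambda_j,\qquad\lambda_j\to0 .
\]
Letting $j\to\infty$, we find $\Lambda(-\partial_\nu Z(t_0,\xi_0))\le X(t_0,\xi_0)+C\Sigma$. The matching lower bound follows from \eqref{sym}. It remains to apply the Lipschitz function $\Phi_{\xi_0}$.
\end{proof}

\subsection{The regularized state equation}

For small $\tau>0$ and $\eps\le1$, we take from now on
\begin{equation}\label{M}
M(t):=\frac\eps\tau\int_{t-\tau}^tN(s)\,ds,
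\end{equation}
and we define $Z$, $F$, $X$ and $\eta$ path by path. Let $Y_\tau$ solve \eqref{state} with $\dot M\,dt$ in place of $\eps\,dN$.

\begin{lemma}\label{replace}
Suppose that $Y$ and $Y_\tau$ correspond to the same control, or that both solve the closed loop equation with coefficient $\gamma_\tau$. Then
\[
\EE\int_0^T\!\!\int_\Gamma|\bar Y-\bar Y_\tau|^2\le C\tau^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $\chi:=\min\{1,d/\ell\}$ and $S:=Y-Y_\tau-\chi(\eps N-M)$. Then $\bar S=\bar Y-\bar Y_\tau$, and the forcing in the equation for $S$ is the interior term $(1-\chi)(\eps\,dN-\dot M\,dt)$. We apply It\^o's formula to $\|S\|_H^2$. By (A), the monotonicity of the boundary coefficient and \eqref{collar},
\[
2\delta\,\EE\int_0^T\|S\|_V^2\,dt\le C\,\EE\int_0^T\big(\ell^{-1/2}\|\eps N-M\|+\ell\|\dot M\|\big)\|S\|_V\,dt+C\ell .
\]
Since $\EE\|\eps N-M\|^2\le C\tau$ and $\EE\|\dot M\|^2\le C/\tau$, the left side is at most $C(\tau/\ell+\ell^2/\tau+\ell)$. Choose $\ell=\tau^{2/3}$.
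\end{proof}

The difference $R:=Y_\tau-Z$ has trace $\bar R=\bar Y_\tau$. Almost surely it belongs to $L^2(0,T;V)\cap W^{1,2}(0,T;V^*)$, vanishes at $t=0$ and satisfies
\begin{equation}\label{R}
\langle R',z\rangle+\int_\Oo\mathcal A\nabla R\cdot\nabla z=\int_\Gamma\big(F-\gamma(\xi,\bar R,u)\big)\bar z,\qquad z\in V .
\end{equation}
Here $\mathcal A:=\int_0^1D_\zeta\ba(x,\nabla Z+\alpha\nabla R)\,d\alpha$ is bounded by $c_0$ and elliptic with constant $\delta$. In the closed loop case, $\gamma_\tau$ replaces $\gamma$. Testing with $(R-A)_+$ and $(R+A)_-$, where $\delta A\ge\sup|F|+\max|m_\pm|$, shows that $R$ is bounded on each path. The usual chain rule in $V\subset H\subset V^*$ therefore applies to the nonlinear test functions used below.

\subsection{Gaussian estimates}

Here and in Section 4, $\eps$ is small and
\begin{equation}\label{param}
L:=\log\log(1/\eps),\qquad\tau:=e^{-L/\eps},\qquad\theta:=\eps^{1/8}.
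\end{equation}
An event is \emph{negligible} if its probability is $O(\tau^A)$ for every $A$. We use the Borell--TIS inequality \cite[Theorem 2.1.1]{AT}: the supremum $\mathcal N$ of a separable, a.s.\ bounded, centred Gaussian family with variances at most $v$ is integrable, and
\begin{equation}\label{borell}
\PP(\mathcal N>\EE\mathcal N+x)\le e^{-x^2/(2v)},\qquad x>0 .
\end{equation}
The seminorms of $M$ considered below are suprema of linear functionals. If such a seminorm is bounded by $A\|\dot M\|_{L^2(0,T;E)}$ on all deterministic paths, then \eqref{M} shows that one can take $v=CA^2\eps^2$.

By a dyadic interval we mean a half-open dyadic subinterval $I$ of $[0,T)$. A subscript $I$ denotes the time average over $I$. Let $\mathcal K(t):=(\pi t)^{-1/2}1_{t>0}$ and $e_h:=h^{-1}1_{[0,h]}$. If $I$ has length $h$ and right endpoint $t_I$, then
\[
X(t)=\eps\int_0^t(\mathcal K*e_\tau)(t-s)\,dN(s),\qquad
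X_I=\eps\int_0^{t_I}(\mathcal K*e_\tau*e_h)(t_I-s)\,dN(s).
\]
We have $\mathcal K*e_h\le Ch^{-1/2}$ everywhere, and $\mathcal K*e_h(t)\le\mathcal K(t-h)$ for $t>h$. Convolution with $e_\tau$ is a contraction of $L^2(0,T)$. Also $\mathcal K*e_\tau*e_h(t)\ge\mathcal K(t)$ for $t>h+\tau$. Consequently,
\begin{equation}\label{var}
\EE\|X(t)\|^2\le CL\eps,\qquad\EE\|X_I\|^2\le C\eps^2\varsigma_I,\qquad\EE|X_I(\xi)|^2=\frac{\eps^2q(\xi)^2}{\pi}\,\varsigma_I,
\end{equation}
where $\varsigma_I\le\log(T/h)+C$. If $h\ge\tau$ and $I\subset[T/2,T)$, then also $\varsigma_I\ge\log(T/h)-C$.

\begin{proposition}\label{good}
For each fixed $\kappa\in(0,1)$ there is an event $\Omega_\kappa=\Omega_\kappa(\eps)$, with negligible complement, on which:
\begin{enumerate}
\item[(i)] $|F(t,\xi)-\Phi_\xi(X(t,\xi))|\le\kappa$ on $[0,T]\times\Gamma$;
\item[(ii)] $|I|^{-1}\int_I\|X-X_I\|\,dt\le\kappa$ for every dyadic $I$;
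\item[(iii)] $\|X_I\|\le\kappa$ for every dyadic $I$ with $|I|\ge e^{-1/\sqrt\eps}$, and $\sup\|X\|\le\eps^{-2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{borell}, the $1/4$-H\"older seminorm of $\eps N$ on $[0,T]$ exceeds $\eps^{2/5}$ with probability at most $\exp(-c\eps^{-6/5})$. Off this negligible event,
\begin{equation}\label{crude}
\sup\|M\|\le\theta^3,\qquad\sup\|\dot M\|\le\tau^{-1},\qquad\|\dot M(t)-\dot M(t')\|\le\tau^{-1}|t-t'|^{1/4}.
\end{equation}

(i) We first claim that
\begin{equation}\label{etaG}
\EE\,\eta(t,r)\le C\eps,\qquad\sum_{j\ge1}\eta(t,\theta^j)^2\le C\|\dot M\|^2_{L^2(0,T;E)} .
\end{equation}
The path $M$ is an average of time shifts of $\eps N$, so it suffices to prove the first bound for $\eps N$. The process $\alpha\mapsto r^{-1}(N(t)-N(t-r^2\alpha))$ has the law of $N$ stopped at a deterministic time. Its $3/8$-H\"older seminorm on $[0,2^i]$ has mean at most $C2^{i/8}$, and $\sum_{i\ge0}2^{-i/4}2^{i/8}<\infty$. This proves the first bound. For the second, use the Cauchy--Schwarz inequality and $\int_\alpha^{\alpha'}v^{-1/4}dv\le\frac43(\alpha'-\alpha)^{3/4}$. They give, for any path,
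\[
\eta(t,r)^2\le\frac43\int_0^\infty\min\big\{(s/r^2)^{1/4},(s/r^2)^{-1/4}\big\}\|\dot M(t-s)\|^2\,ds .
\]
The sum of these weights over $r=\theta^j$ is bounded uniformly in $s$ and $\theta\le1/2$.

Let $j_*$ be the largest $j$ with $\theta^j>\tau^8$. Then $j_*\le64L/(\eps\log(1/\eps))$, so $\eps j_*\to0$. For fixed $\kappa'>0$, \eqref{borell} and \eqref{etaG} give
\[
\PP\big(\eta(t,\theta^j)>\tfrac12\theta^2\big)\le e^{-c\eps^{-3/2}},\qquad
\PP\Big(\sum_{j\le j_*}\eta(t,\theta^j)>\kappa'\Big)\le\exp\Big(-\frac{c\kappa'^2}{\eps^2j_*}\Big).
\]
Since $L^2=o(\log(1/\eps))$, the union of these events over $j\le j_*$ and over $t$ in a grid of mesh $\tau^8$ is negligible. By \eqref{etaLip} and \eqref{crude}, $\sum_{j>j_*}\eta(t,\theta^j)\le C\tau$. Applying \eqref{etaLip} to the difference of $M$ and its shift, we also get $|\eta(t,r)-\eta(t',r)|\le C\tau r^{1/4}$ for $|t-t'|\le\tau^8$. Thus, off a negligible event, Theorem \ref{flux} applies at every $t\in[0,T]$, with error at most $C(\theta+\kappa'+\tau)$. Taking $\kappa'$ small proves (i).

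(ii) For any path,
\[
\frac1{|I|}\int_I\|X-X_I\|\,dt\le C\|\dot M\|_{L^2(0,T;E)} .
\]
Indeed, let $I=[t_1,t_1+h)$ and split $\dot M$ at time $t_1-h$. The contribution of the later part to $X$ has norm in $L^1(I;E)$ at most $C\sqrt h\int_{t_1-h}^{t_1+h}\|\dot M\|\le Ch\|\dot M\|_{L^2}$. The contribution of the earlier part oscillates on $I$ by at most $Ch(\int_h^\infty s^{-3}ds)^{1/2}\|\dot M\|_{L^2}$.

By \eqref{var}, the mean of the seminorm in (ii) tends to zero uniformly in $I$. Hence (ii) fails for a given $I$ with probability at most $e^{-c\kappa^2/\eps^2}$. We sum this over the $O(\tau^{-8})$ intervals with $|I|\ge\tau^8$. On shorter intervals, $X$ oscillates by at most $C\tau$, by \eqref{crude}.

(iii) There are $O(e^{1/\sqrt\eps})$ intervals in question, and for each of them $\EE\|X_I\|^2\le C\eps^{3/2}$. So the first assertion follows from \eqref{borell}. By (ii), the averages of $X$ over an interval and over its parent differ by at most $2\kappa$. It takes $O(L/\eps)$ generations to reach length $\tau^8$. Hence $\sup\|X\|\le CL/\eps\le\eps^{-2}$.
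\end{proof}

\section{Asymptotics of the optimal cost}

\begin{theorem}\label{thm}
Assume (A), (B), (C), $\tilde b=0$ and $q\not\equiv0$ on $\Gamma$. Let $u_\eps$ be the control generated by the relay of width $\tau$, with $\tau$ as in \eqref{param}. Then
\[
\lim_{\eps\to0}\eps\log\mathcal V_\eps=\lim_{\eps\to0}\eps\log J_\eps(u_\eps)=-2\sqrt\pi\,\Theta .
\]
\end{theorem}

\noindent\textit{Remark.} At each boundary point the relay observes only the current value of the trace, and its definition involves neither $\ba$ nor $b$. It is optimal at the level of the exponent. We make no claim about subexponential factors.

\medskip
In the proof we fix $\kappa\in(0,1/4)$ and allow constants to depend on it. We write $C_\eps$ for deterministic quantities bounded by a fixed power of $1/\eps$, so that $\eps\log C_\eps\to0$. On the events of Proposition \ref{good}, $|F|\le C_\eps$. Note also that $\eps\log\tau\to-\infty$.

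\subsection{The upper bound}

\emph{1. Decomposition of the flux.} Call a dyadic interval $I$ \emph{critical} if
\[
X_I(\xi)\notin\big[-(1-\kappa)\Theta_-(\xi),\,(1-\kappa)\Theta_+(\xi)\big]\qquad\text{for some }\xi\in\Gamma .
\]
By \eqref{Phi}, there is $c_1>0$ such that $\Phi_\xi$ maps the displayed interval into $[m_-+3c_1,m_+-3c_1]$. We work on $\Omega_{\kappa_1}$, where $\kappa_1$ is so small that $(1+2\sqrt{c_0})\kappa_1\le c_1$ and $2\kappa_1<\min\Theta_\pm$. By Proposition \ref{good}(iii), all critical intervals are shorter than $e^{-1/\sqrt\eps}$. Let $\mathcal I$ be the family of maximal ones. They are pairwise disjoint.

Put $f(t,\xi):=\Phi_\xi(X(t,\xi))$. Let $f^\sharp:=f_I$ on each $I\in\mathcal I$, and $f^\sharp:=f$ at the other times. The parent $\hat I$ of $I\in\mathcal I$ is not critical, and $|f_I-\Phi_\xi(X_{\hat I})|\le2\sqrt{c_0}\,\kappa_1$ by (ii). At the other times, $X(t)$ is a limit of averages over non-critical intervals. Together with (i), this gives
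\begin{equation}\label{range}
F^\sharp:=F-f+f^\sharp\in[m_-+c_1,\ m_+-c_1].
\end{equation}
This part of the flux lies within the range of the control. The remainder is the time derivative of
\[
\bar G(t,\xi):=\int_0^t(f-f^\sharp)(s,\xi)\,ds .
\]
Set $\ell(t):=|I|^{1/2}$ for $t\in I\in\mathcal I$, and $\ell(t):=0$ otherwise. The function $\bar G$ vanishes outside the intervals of $\mathcal I$ and at their endpoints. By (ii), (iii) and \eqref{Phi}, $|\bar G|\le C\ell^2$ and $|D_\xi\bar G|\le C_\eps\ell^2$. Extend it to $\Oo$ by
\[
G(t,x):=\bar G(t,p(x))\,\big(1-d(x)/\ell(t)\big)_+,
\]
with $G(t):=0$ if $\ell(t)=0$. Then $G$ is Lipschitz, $G(t)$ vanishes on $\Oo\setminus\Oo_{\ell(t)}$, and
\[
|\partial_tG|\le C_\eps,\qquad|\nabla G|\le C_\eps\ell .
\]

\emph{2. A cubic energy estimate.} Let $R$ solve \eqref{R} with the coefficient $\gamma_\tau$, and put $S:=R-G$. Testing with $|S|S$, we get
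\begin{equation}\label{cubic}
\begin{split}
\frac13\frac d{dt}\Big(\int_\Oo|S|^3+\int_\Gamma|\bar S|^3\Big)&+2\delta\int_\Oo|S||\nabla S|^2+\int_\Gamma\big(\gamma_\tau(\xi,\bar R)-F^\sharp\big)|\bar S|\bar S\\
&\le C_\eps\int_{\Oo_\ell}\big(\ell|S||\nabla S|+S^2\big).
\end{split}
\end{equation}
Where $|\bar S|>|\bar G|+\tau$, the trace $\bar R$ has the sign of $\bar S$, and $|\bar R|>\tau$. There the last integrand on the left is at least $c_1\bar S^2$, by \eqref{relay} and \eqref{range}. Elsewhere, $\gamma_\tau-F^\sharp$ is bounded and $\bar S^2\le C(\ell^4+\tau^2)$. In both cases,
\[
\big(\gamma_\tau(\xi,\bar R)-F^\sharp\big)|\bar S|\bar S\ge c_1\bar S^2-C(\ell^4+\tau^2).
\]
By \eqref{collar}, applied to $S^2$, and by Young's inequality, the right side of \eqref{cubic} is at most
\begin{align*}
C_\eps\ell\int_\Gamma\bar S^2+C_\eps\ell\int_{\Oo_\ell}|S||\nabla S|
&\le\frac{c_1}2\int_\Gamma\bar S^2+\delta\int_\Oo|S||\nabla S|^2+C_\eps\ell^2\int_{\Oo_\ell}|S|\\
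&\le\frac{c_1}2\int_\Gamma\bar S^2+\delta\int_\Oo|S||\nabla S|^2+\int_\Oo|S|^3+C_\eps\ell^4 .
\end{align*}
We used $\ell\le e^{-1/(2\sqrt\eps)}$ and $|\Oo_\ell|\le C\ell$. Gronwall's lemma and $\bar R=\bar S+\bar G$ now give, on $\Omega_{\kappa_1}$,
\begin{equation}\label{up}
\int_0^T\!\!\int_\Gamma\bar R^2\le C_\eps\int_0^T\ell(t)^4\,dt+C\tau^2\le C_\eps\sum_{I\text{ critical}}|I|^3+C\tau^2 .
\end{equation}

\emph{3. Summation over scales.} The interval $I$ is critical exactly when the supremum of the Gaussian variables $\pm X_I(\xi)/\Theta_\pm(\xi)$ exceeds $1-\kappa$. By \eqref{var}, this supremum has mean at most $C\sqrt{L\eps}\le\kappa$. If $|I|=2^{-j}T$, the variances are at most $\eps^2\varsigma_j/(\pi\Theta^2)$, where $\varsigma_j:=j\log2+C$. By \eqref{borell} and the inequality of arithmetic and geometric means,
\begin{align*}
\EE\sum_{I\text{ critical}}|I|^3
&\le C\sum_{j\ge0}\exp\Big(-2\varsigma_j-\frac{\pi(1-2\kappa)^2\Theta^2}{2\eps^2\varsigma_j}\Big)\\
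&\le C\exp\Big(-\frac{2\sqrt{\pi(1-\kappa)}\,(1-2\kappa)\Theta}{\eps}\Big)\sum_{j\ge0}e^{-2\kappa\varsigma_j}.
\end{align*}
On every path, the energy inequality for $Y_\tau$ gives
\[
\int_0^T\!\!\int_\Gamma\bar R^2\le C(1+\sup\|\dot M\|^2)\le C\tau^{-2}\big(1+\sup_{t\le T}\|N(t)\|^2\big).
\]
So the negligible complement of $\Omega_{\kappa_1}$ contributes $O(\tau)$ to the expectation. Combining \eqref{up} with Lemma \ref{replace}, and letting first $\eps\to0$ and then $\kappa\to0$, we obtain
\begin{equation}\label{limsup}
\limsup_{\eps\to0}\eps\log J_\eps(u_\eps)\le-2\sqrt\pi\,\Theta .
\end{equation}

\subsection{The lower bound}

Changing the sign of the state if necessary, we may suppose that $\Theta=\Theta_+(\xi_0)/q(\xi_0)$ for some $\xi_0\in\Gamma$. Choose a dyadic length $h$ with
\[
\log\frac1h=\frac{\sqrt\pi\,\Theta}{2\eps}+O(1),\qquad\text{and put }\ell:=\sqrt h .
\]
Call a dyadic interval $I\subset[T/2,T)$ of length $h$ \emph{overloaded} if $X_I(\xi_0)>(1+\kappa)\Theta_+(\xi_0)$. By \eqref{var} and the Gaussian tail asymptotics, uniformly in $I$,
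\begin{equation}\label{prob}
\eps\log\PP(I\text{ is overloaded})\longrightarrow-(1+\kappa)^2\sqrt\pi\,\Theta .
\end{equation}

Put $c_2:=\frac12\sqrt\delta\,\kappa\,\Theta_+(\xi_0)$ and work on $\Omega_{\kappa_2}$, where $(1+\sqrt{c_0})\kappa_2\le c_2/6$. Let $u$ be any control, and let $R$ be the corresponding solution of \eqref{R}. We test with $|R|R$ and use $\gamma(\xi,\bar R,u)|\bar R|\bar R\ge\delta|\bar R|^3-C\bar R^2$. This gives
\begin{equation}\label{global}
\int_0^T\mathcal E(t)\,dt\le C_\eps\int_0^T\!\!\int_\Gamma\bar R^2,\qquad\text{where }\ \mathcal E:=\int_\Gamma\bar R^2+\big\||R|^{3/2}\big\|_V^2 .
\end{equation}

\begin{lemma}\label{local}
For all sufficiently small $\eps$, uniformly in the control, every overloaded interval satisfies $\int_I\mathcal E\,dt\ge h^{3+\kappa}$ on $\Omega_{\kappa_2}$.
\end{lemma}

\begin{proof}
Suppose instead that $\mathcal E_I<h^{2+\kappa}$. By \eqref{collar}, $\int_{\Oo_\ell}|R|^3\le C\ell\,\mathcal E$. H\"older's inequality then gives the following bounds for time averages:
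\begin{equation}\label{small}
\begin{aligned}
\av{\int_\Gamma\bar R^2}&\le h^{2+\kappa},&\av{\int_\Gamma|\bar R|}&\le Ch^{1+\kappa/2},\\
\av{\int_{\Oo_\ell}R^2}&\le C\ell h^{4/3},&\av{\int_{\Oo_\ell}|R|}&\le C\ell h^{2/3}.
\end{aligned}
\end{equation}
Let $\phi_1(t)$ be the tent function of height one on $I$, and set
\[
\phi_2(x):=\big(1-\eps^{-3}|x-\xi_0|\big)_+,\qquad\phi:=\phi_1\,\phi_2\,(1-d/\ell)_+ .
\]
Then $|\partial_t\phi|\le2/h$ and $|\nabla\phi|\le2/\ell$. Testing \eqref{R} with $\phi^2R$ and using \eqref{small}, we obtain
\[
\av{\int_\Oo\phi^2|\nabla R|^2}\le\frac Ch\av{\int_{\Oo_\ell}R^2+\int_\Gamma\bar R^2}+C_\eps\av{\int_\Gamma|\bar R|}\le C_\eps\ell h^{1/3}.
\]
Next we test with $\phi^2$. Since $\gamma(\xi,\bar R,u)\le m_++c_0|\bar R|$ for every control,
\begin{equation}\label{contra}
\begin{split}
\av{\int_\Gamma(F-m_+)\phi^2}&\le\frac Ch\av{\int_{\Oo_\ell}|R|+\int_\Gamma|\bar R|}+\frac C\ell\av{\int_{\Oo_\ell}\phi|\nabla R|}\\
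&\le C_\eps\big(h^{1/6}+h^{\kappa/2}\big).
\end{split}
\end{equation}
The right side is exponentially small in $1/\eps$.

On the other hand, $\|X_I\|\le\eps^{-2}$ and $\Theta_+$ is continuous. Hence $X_I(\xi)\ge\Theta_+(\xi)+\frac\kappa2\Theta_+(\xi_0)$ at the points of $\Gamma$ where $\phi_2\neq0$. At these points, Proposition \ref{good}(i) and \eqref{Phi} give
\[
F-m_+\ge c_2-\kappa_2-\sqrt{c_0}\,\|X-X_I\| .
\]
The average of $\phi_1^2$ over $I$ is $1/3$. By Proposition \ref{good}(ii), the left side of \eqref{contra} is therefore at least
\[
\frac{c_2}6\int_\Gamma\phi_2^2\ge c\,\eps^{3(n-1)},
\]
which is a contradiction for small $\eps$.
\end{proof}

There are $T/(2h)$ dyadic intervals of length $h$ in $[T/2,T)$. By \eqref{global} and Lemma \ref{local},
\[
C_\eps\,\EE\int_0^T\!\!\int_\Gamma\bar R^2\ge h^{2+\kappa}\Big(\min_I\PP(I\text{ is overloaded})-\PP(\Omega\setminus\Omega_{\kappa_2})\Big).
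\]
By Lemma \ref{replace}, $J_\eps(u)\ge\frac12\EE\int_0^T\!\int_\Gamma\bar R^2-C\tau^{1/3}$. These estimates are uniform in $u$, so \eqref{prob} gives
\[
\liminf_{\eps\to0}\eps\log\mathcal V_\eps\ge-\Big(1+\frac\kappa2+(1+\kappa)^2\Big)\sqrt\pi\,\Theta .
\]
Let $\kappa\to0$. Together with \eqref{limsup} and $\mathcal V_\eps\le J_\eps(u_\eps)$, this proves Theorem \ref{thm}.\qed

\medskip
\noindent\textbf{Example.} Let $\gamma=\bar y+u$ and $U=[-\varrho,\varrho]$, and let $N$ be a standard real Brownian motion, constant in space. For $\ba(x,\zeta)=\zeta$ we obtain
\[
\mathcal V_\eps=\exp\Big(-\frac{2\sqrt\pi\,\varrho+o(1)}{\eps}\Big)
\]
on every smooth bounded domain and for every $T>0$. For a general $\ba$ satisfying (A), a change of variables gives
\[
\Theta_\pm(\xi)=\int_0^\varrho\frac{dv}{\sqrt{a_\xi'\big(a_\xi^{-1}(\pm v)\big)}} .
\]
Take $\ba(\zeta)=2\zeta-\zeta/\sqrt{1+|\zeta|^2}$. Its linearization at zero is again the heat equation. But $a_\xi'(g)=2-(1+g^2)^{-3/2}>1$ for $g\ne0$, so $\Theta<\varrho$. The linearized problem thus underestimates the optimal cost by an exponentially large factor.

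\section{Other types of noise}

We finish with the two cases excluded from Theorem \ref{thm}.

\begin{proposition}
Assume (A), (B) and (C). There are $c,C>0$ such that, for small $\eps$:
\begin{enumerate}
\item[(a)] if $\tilde b\neq0$, then $\mathcal V_\eps\ge c\,\eps^4$;
\item[(b)] if $\tilde b=0$ and $q\equiv0$ on $\Gamma$, then $\mathcal V_\eps\le Ce^{-c/\eps^2}$.
\end{enumerate}
Consequently, $\eps\log\mathcal V_\eps$ has a finite negative limit if and only if $\tilde b=0$ and $q\not\equiv0$.
\end{proposition}

\begin{proof}
(a) It is enough to consider controls with $J_\eps(u)\le\eps^4$. For these, It\^o's formula gives
\[
\EE\int_0^T\|Y\|_V^2\,dt\le C\eps^2+C\sqrt{J_\eps(u)}\le C\eps^2 .
\]
Choose $\varphi\in C^\infty(\Gamma)$ with $\tilde b^*\varphi\ne0$. Let $I$ be a dyadic interval of small length $h$, with tent function $\phi_1$, and let $\ell:=h^{2/3}$. Take $z=\varphi(p(x))(1-d/\ell)_+$ in \eqref{weak}, and integrate against $\phi_1$. The two stochastic integrals are independent, so their sum has second moment at least $c\eps^2h$. Estimating the other terms with \eqref{collar}, we get
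\[
c\eps^2h\le Ch\,\EE\int_I\Big(1+h^{-2}\int_\Gamma\bar Y^2+\big(\ell^2h^{-2}+\ell^{-1}\big)\|Y\|_V^2\Big)dt .
\]
Summation over $I$ yields $c\eps^2\le C(h+J_\eps(u)/h+h^{1/3}\eps^2)$. Taking $h$ comparable to a small fixed multiple of $\eps^2$ proves (a).

(b) Now $N=0$ on $\Gamma$. Let $\tau$ in \eqref{M} be independent of $\eps$, and put $\mu:=\eps\sup_{t\le T}\|N(t)\|$. If $\mu>0$, the function $\Psi:=M+A\mu(d-d^2/(2r))$ satisfies, on $\Oo_r$,
\[
\mathcal L\Psi\ge\mu(\delta A/r-C-CA)>0
\]
for a fixed small $r$ and all $A\ge1$. By \eqref{Zsup}, a fixed large $A$ makes $\Psi\ge Z$ on the parabolic boundary of $[0,T]\times\Oo_r$. Comparison and \eqref{sym} give $|F|\le C\mu$, which also holds when $\mu=0$. By \eqref{relay},
\[
\big(F-\gamma_\tau(\xi,\bar R)\big)\bar R\le-\delta\bar R^2+\operatorname{dist}\big(F,[m_-,m_+]\big)|\bar R|+C\tau .
\]
Testing the closed loop version of \eqref{R} with $R$, we obtain $\int_0^T\!\int_\Gamma\bar R^2\le C(\mu-c)_+^2+C\tau$. By \eqref{borell} and Lemma \ref{replace},
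\[
\mathcal V_\eps\le Ce^{-c/\eps^2}+C\tau^{1/3}.
\]
Letting $\tau\to0$ proves (b). The last assertion follows from (a), (b) and Theorem \ref{thm}.
\end{proof}

\end{document}
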